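\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\Inf}{{\rm Inf}}
\newcommand{\hit}{{\rm hit}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cS}{{\cal S}}
\newcommand{\sm}{\setminus}

\begin{document}
\title{The Query Complexity of Testing $s$-Term DNF for Small $\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how many queries are needed to test whether a Boolean function is an $s$-term DNF when the distance parameter is small. For every $\epsilon\le 2^{-{\rm polylog}(s)}$, the answer is
$$\frac1\epsilon\left(\Theta(\sqrt s)+\frac{s^{1\pm o(1)}}{\log(1/\epsilon)}\right).$$
Both the upper and the lower bound are new. Within this range, Bshouty's $\tilde O(s/\epsilon)$-query tester is optimal up to a factor $s^{o(1)}$ as long as $\log(1/\epsilon)=s^{o(1)}$. For smaller $\epsilon$ it is not optimal, and from $\log(1/\epsilon)=\tilde\Theta(\sqrt s)$ onwards the complexity is exactly $\Theta(\sqrt s/\epsilon)$.

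In particular, there is no threshold below which $s$-term DNF is testable with $O(1/\epsilon)$ queries, in contrast with the classes treated by Bshouty and Haddad. We also obtain nearly tight lower bounds for formulas and branching programs.
\end{abstract}

\section{Introduction}
Property testing goes back to Blum, Luby and Rubinfeld~\cite{BLR} and Rubinfeld and Sudan~\cite{RS}; see the book~\cite{Gol}. One of its basic tasks is to recognize functions with a short representation.

A {\it tester} for a class $C$ adaptively queries an unknown $f:\{0,1\}^n\to\{0,1\}$. With probability at least $2/3$, it must accept when $f\in C$, and reject when $f$ is {\it $\epsilon$-far} from $C$, that is, differs from each member of $C$ on at least an $\epsilon$ fraction of the points. Let $Q(s,\epsilon)$ be the least number of queries that suffices, for every $n$, to test the class $s$-\textsc{Term DNF} of DNF formulas with at most $s$ terms.

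Diakonikolas et al.~\cite{DLM} showed that $Q(s,\epsilon)$ is polynomial in $s/\epsilon$. Chakraborty et al.~\cite{CGM} obtained $\tilde O(s/\epsilon^2)$, and Bshouty~\cite{Bsh} obtained $\tilde O(s/\epsilon)$. The earlier lower bounds that we know of either concern constant $\epsilon$ (see~\cite{DLM,CGM,Bsh}) or are the general bound $\Omega(1/\epsilon)$~\cite{BG}. They leave open whether the costs of $s$ and of $1/\epsilon$ multiply or add.

Bshouty and Haddad~\cite{BH} recently studied this question. For juntas, sparse polynomials and functions of low Fourier degree, they proved that $O(1/\epsilon)$ queries suffice once $\epsilon$ is below a threshold independent of $n$. Here we answer the question for DNF.

\begin{theorem}\label{Main}
There is an absolute constant $c$ such that for all $s\ge2$ and all $\epsilon$ with $w:=\log(1/\epsilon)\ge c\log^{30}s$,
$$\frac1{c\epsilon}\left(\sqrt s+\frac{s^{1-c/\log w}}{w}\right)\le Q(s,\epsilon)\le\frac c\epsilon\left(\sqrt s+\frac{s\log^{22}s}{w}\right).$$
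\end{theorem}
Figure~\ref{Table} lists the resulting regimes. Like the earlier testers for this class, ours is not time efficient. We did not optimize the powers of $\log s$.

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Range of $w=\log(1/\epsilon)$}&{\bf Lower Bound}&{\bf Upper Bound}&{\bf Reference}\\
\hline\hline
All&$\Omega(1/\epsilon)$&$\tilde O(s/\epsilon)$&\cite{BG,Bsh}\\
\hline
$c\log^{30}s\le w\le s^{o(1)}$&$s^{1-o(1)}/\epsilon$&$O(s/\epsilon)$&Theorem~\ref{Main}\\
\hline
$w=s^\alpha$, fixed $0<\alpha\le1/2$&$\Omega(s^{1-\alpha}/\epsilon)$&$\tilde O(s^{1-\alpha})/\epsilon$&Theorem~\ref{Main}\\
\hline
$w\ge c\sqrt s\log^{30}s$&$\Omega(\sqrt s/\epsilon)$&$O(\sqrt s/\epsilon)$&Theorem~\ref{Main}\\
\hline
\end{tabular}
\caption{The query complexity of testing $s$-\textsc{Term DNF}.}\label{Table}
\end{figure}

The same hard functions apply to other representations.

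\begin{theorem}\label{Other}
There is an absolute constant $c$ such that, for $c\log^{30}S\le w\le S^{1/3}$, testing size-$S$ formulas, size-$S$ branching programs, or size-$S$ circuits of fan-in two requires $S^{1-c/\log w}/(c\,\epsilon\, w\log S)$ queries.
\end{theorem}
For $w=S^{o(1)}$ this is $S^{1-o(1)}/\epsilon$, which nearly matches the testers of~\cite{Bsh} for formulas and branching programs.

\subsection*{Motivation}
First, Theorem~\ref{Main} shows that the product $s/\epsilon$ is unavoidable in general, up to a factor $s^{o(1)}$.

Second, it separates testing from learning. Learning an $s$-term DNF takes $\Omega(s/\epsilon)$ queries, as one sees by hiding a satisfying point in each of $\Theta(s)$ disjoint subcubes of $\Theta(1/\epsilon)$ points. For small $\epsilon$, testing is cheaper by a factor of $\sqrt s$.

Third, it marks a limit of the phenomenon in~\cite{BH}. The introduction of that paper remarks that its results extend to $s$-\textsc{Term DNF} and rule out any lower bound $\Omega(\phi(s)/\epsilon)$ with $\phi$ unbounded. Lemma~\ref{LB1} below shows that this remark fails for DNF. The variable reduction in~\cite{BH} leaves a number of variables that grows with $\log(1/\epsilon)$, so the additive cost also depends on $\epsilon$. The theorems of~\cite{BH} on subclasses of juntas are not affected.

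\subsection{Previous Technique}
The testers in~\cite{DLM,CGM,Bsh,BH} use implicit learning. They partition the variables into random blocks, find the influential blocks, and learn $f$ to accuracy $O(\epsilon)$ as a function of those blocks. They therefore pay the cost of learning.

Closest to our algorithm is the ${\rm poly}(s/\epsilon)$-query DNF tester of Chen, Pires, Pitassi and Servedio~\cite{CPPS} in the relative-error model, where random satisfying assignments are given. It groups terms with nearly the same literals into clusters and adds up the sizes of the clusters. We borrow this idea. However, we cannot afford to find all the clusters, and we must separate them from much larger subcubes of $f$.

\subsection{Our Technique}
We first reduce the number of variables to $N={\rm poly}(s,w)$ by identifying variables at random, as in~\cite{Bsh,BH}. Finding the influential blocks is too expensive, so we prove that the identification preserves distance without any verification. With $1/\epsilon$ queries we then learn a DNF $h$ with error $\epsilon N^3$. Inside any known set of very small measure, the same budget learns $f$ almost perfectly. Two kinds of error remain.

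The first kind is a {\it hole}: a point of $h$ where $f$ is zero. Carving a sparse hole out of a large subcube takes about $w$ terms. A random $\tilde O(s/w)$ of the terms therefore border almost all holes, and by the switching lemma they describe a set of very small measure that contains these holes. Such a set can be learned from $\tilde O(s/w)/\epsilon$ examples. The argument is in the spirit of the satisfiability coding lemma~\cite{PPZ} and of the container method~\cite{BMS,ST}, whose name we use.

The second kind is a term of measure roughly $\epsilon$ or less that $h$ misses. From one point of such a term we recover its whole cluster, guessing a term from the common literals of a few positive points as in~\cite{DDS}. After $L$ random examples, the unseen clusters have measure about $s/L$. Another $L$ examples estimate the cost of covering them with error about $\sqrt s/L$, by the inverse-probability weighting used for support size in~\cite{CR}. So $L=O(\sqrt s/\epsilon)$ suffices.

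The two kinds interact, since a small term may fill a hole left by the large ones. A second use of the containers finds these terms.

For the main lower bound, we hide zeros at locations computed by secret dec ision trees. We show that these locations look uniformly random until about $s/w$ of them have been found.

\section{Definitions and Preliminary Results}
Logarithms are base $2$, and $\mu$ is the uniform measure. We identify a Boolean function with its set of satisfying points. Thus a term $P$ is a subcube; its {\it size} $|P|$ is its number of literals. The {\it density} of $A$ in $P$ is $\mu(A\cap P)/\mu(P)$.

Let $[x;R]$ be the subcube of points that agree with $x$ outside the coordinate set $R$. A random $R$ has {\it rate} $\theta$ if it contains each coordinate independently with probability $\theta$. We say that $y$ is {\it $\rho$-correlated} with $x$ if each coordinate is independently kept with probability $\rho$ and redrawn otherwise. The corresponding operator is $T_\rho\phi(x)=\E[\phi(y)]$.

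Throughout, $\epsilon=2^{-w}$ for an integer $w$, and $N$ is the integer of Lemma~\ref{VR}, so that $sw\le N\le(sw)^{O(1)}$. Put
$$\ell=\lceil\log N\rceil,\qquad p=\ell^{-2}.$$
The hypothesis of Theorem~\ref{Main} lets us assume that $w\ge\ell^{30}$ and that $\ell$ exceeds any absolute constant. The notation $o(1)$ in the proofs refers to $\ell\to\infty$. Note that $2^{-\ell^2}$ is smaller than any fixed power of $1/N$.

We use the following known results.
\begin{lemma}\label{Known}
Let $x$ be uniform and let $y$ be $\rho$-correlated with $x$, where $0\le\rho<1$.
\begin{enumerate}
\item {\rm\cite[Ch.~2]{OD}} A nonempty set $A$ has a point with at least $\log(1/\mu(A))$ neighbors outside $A$.
\item {\rm\cite[Ch.~9]{OD}} $\mu(A)^2\le\Pr[x,y\in A]\le\mu(A)^{2/(1+\rho)}$.
\item {\rm\cite{MORSS}} If $\mu(A),\mu(A')\ge\alpha$, then $\Pr[x\in A,\,y\in A']\ge\alpha^{2/(1-\rho)}$.
\item {\rm\cite[Ch.~10]{OD}} On a product of finite probability spaces whose atoms have probability at least $1/5$, $\|T_\rho\phi\|_2\le\|\phi\|_{1+5\rho^2}$ for $\rho^2<1/5$.
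\item {\rm\cite{Ros,HMS}} Let $D$ be a DNF with at most $N$ terms and variables, and let $R$ have rate $\theta$. The restriction of $D$ to $[x;R]$ has decision tree depth at least $d$ with probability at most $(O(\theta\log N))^d$.
\end{enumerate}
\end{lemma}

There are at most $e^{2N^2}$ DNFs with $s$ terms on $N$ variables. By Occam's razor~\cite{BEHW}, for any distribution, with probability $1-o(1)$ every such DNF consistent with $1/\epsilon$ examples has error at most $\epsilon N^3$.

For $\epsilon\le a\le2b/3$, {\bf Check}$(A,a,b)$ denotes the usual sampling test on $O(1/\epsilon)$ points. With probability $0.99$ it passes if $\mu(A)\le a$ and rejects if $\mu(A)>b$.

\begin{lemma}\label{Unif}
Let $\psi_\lambda(x)\in[0,1]$ be continuous and nondecreasing in $\lambda\ge0$, and zero for $x\notin A$. For independent uniform $x_1,\ldots,x_L$,
$$\E\sup_\lambda\Big|\frac1L\sum_i\psi_\lambda(x_i)-\E\psi_\lambda\Big|=O\big(\sqrt{\mu(A)/L}\big).$$
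\end{lemma}
\begin{proof}
Condition on the number $L'$ of points in $A$. For each of them, draw a uniform $u_i\in[0,1]$ and put $\Lambda_i=\inf\{\lambda:\psi_\lambda(x_i)\ge u_i\}$. The $\Lambda_i$ are i.i.d., and $\psi_\lambda(x_i)=\Pr_{u_i}[\Lambda_i\le\lambda]$. An empirical distribution function of $L'$ samples has expected uniform error $O(1/\sqrt{L'})$~\cite{DKW}. By Jensen's inequality,
$$\E\sup_\lambda\Big|\sum_i\psi_\lambda(x_i)-L'\,\E[\psi_\lambda\mid A]\Big|=O(\sqrt{L'}).$$
Finally, $\E\sqrt{L'}$ and $\E|L'-L\mu(A)|$ are both at most $\sqrt{L\mu(A)}$.\qed
\end{proof}

\section{Variable Reducibility}
For $f$ on $n$ variables, draw uniform $\pi:[n]\to[N]$ and $z\in\{0,1\}^n$, and define
$$F(y)=f(z_1\oplus y_{\pi(1)},\ldots,z_n\oplus y_{\pi(n)}).$$
A query to $F$ costs one query to $f$. If $f$ is an $s$-term DNF, then so is $F$. Appendix~\ref{AppVR} proves the following converse.

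\begin{lemma}\label{VR}
There is $N=N(s,w)$ with $sw\le N\le(sw)^{O(1)}$ such that, if $f$ is $10^4\epsilon$-far from $s$-\textsc{Term DNF}, then $F$ is $35\epsilon$-far from $s$-\textsc{Term DNF} with probability at least $3/4$.
\end{lemma}

\section{Containers}
In this section, the cube has dimension at most $N$, all DNFs have at most $s$ terms, and $R$ has rate $p$. For a set $Z$, define
$$\hit(Z)=\Pr_{x,R}\big[[x;R]\cap Z\ne\emptyset\big],\qquad Z^+=\big\{x:\Pr_R\big[[x;R]\cap Z\ne\emptyset\big]\ge2^{-\ell^8}\big\}.$$
Then $\mu(Z)\le\hit(Z)$ and $\mu(Z^+)\le2^{\ell^8}\hit(Z)$.

Let $d\ge\ell$ be an integer. A subcube is {\it $d$-deep} for a DNF $D$ if it meets a term of $D$ of size at least $4d$, or if $D$ has decision tree depth at least $d$ on it. Any subcube containing a $d$-deep subcube is $d$-deep. The {\it container} of $D$ is
$$\Gamma_d(D)=\big\{x:\Pr_R\big[[x;R]\mbox{ is $d$-deep for }D\big]\ge1/2\big\}.$$

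\begin{lemma}\label{Thin}
$\hit(\Gamma_d(D))\le2^{2-d}$.
\end{lemma}
\begin{proof}
Let $R'$ be an independent copy of $R$. If $[x;R]$ contains some $y\in\Gamma_d(D)$, then $[x;R\cup R']\supseteq[y;R']$ is deep with probability at least $1/2$ over $R'$.

The set $R\cup R'$ has rate at most $2p$. By Lemma~\ref{Known}(5), for uniform $x$ the subcube $[x;R\cup R']$ is deep with probability at most $s(1/2+p)^{4d}+2^{-d}\le2^{1-d}$.\qed
\end{proof}

The next lemma shows that sparse holes lie in the container, even after most terms are discarded.

\begin{lemma}\label{Hole}
Let $j\ge4d/p$. Let $D'$ keep each term of $D$ independently with probability $\theta\ge\min(1,64d/(pj))$. If a term $P$ satisfies $\mu(P\sm D)\le a\le2^{-j}\mu(P)$, then
$$\E\,\mu\big(P\sm(D\cup\Gamma_d(D'))\big)\le2^{2-d}a.$$
\end{lemma}
\begin{proof}
Put $A=P\sm D$ and $\alpha=a/\mu(P)$. For uniform $x\in P$, let $\delta(x,R)$ be the density of $A$ in $[x;R]\cap P$. Lemma~\ref{Known}(2), applied inside $P$ with $\rho=1-p$, gives $\E[1_A(x)\delta(x,R)]\le\alpha^{1+p/2}\le\alpha2^{-pj/2}$. Hence
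$$\Pr[x\in A,\ \delta(x,R)>2^{-pj/4}]\le\alpha2^{-pj/4}\le\alpha2^{-d}.$$

Suppose instead that $x\in A$ and $\delta(x,R)\le2^{-pj/4}$. By Lemma~\ref{Known}(1), some zero $z$ of $D$ in $[x;R]$ has at least $pj/4$ neighbors in $[x;R]\cap D$. These neighbors satisfy distinct terms, because a subcube containing two neighbors of $z$ contains $z$. At least $d$ of those terms are kept in $D'$. This is certain if $\theta=1$, and otherwise fails with probability at most $2^{-d}$ by Chernoff's bound. When it happens, $D'$ has sensitivity at least $d$ on $[x;R]$, so this subcube is deep for $D'$.

Thus the probability that $x\in A$ and $[x;R]$ is not deep for $D'$ is at most $2^{1-d}\alpha$. For $x\notin\Gamma_d(D')$, the subcube fails to be deep with probability more than $1/2$. The lemma follows.\qed
\end{proof}

Set $K=\ell^9$ and $m=\lfloor512s\ell^{11}/w\rfloor\le s$. Let $\cG$ be the family of all $\Gamma_K(D)$, where $D$ has at most $m$ terms, each of size at most $4K$. Then
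\begin{equation}\label{SizeG}
\log|\cG|\le10m\ell^{10}.
\end{equation}

\begin{lemma}\label{Family}
Let $h,D$ be DNFs with $\mu(h\sm D)\le\epsilon2^{K/2}$. Some $\Gamma\in\cG$ satisfies $\mu\big(h\sm(D\cup\Gamma_K(h)\cup\Gamma)\big)\le\epsilon2^{-K/4}$.
\end{lemma}
\begin{proof}
The terms of $h$ of size at least $4K$ lie in $\Gamma_K(h)$. Apply Lemma~\ref{Hole} to each of the others, with $d=K$, $a=\epsilon2^{K/2}$, $j=w/2$ and $\theta=128\ell^{11}/w$. By Markov's inequality, some $D'$ has at most $m$ terms and leaves uncovered a measure of at most $4s2^{2-K}a\le\epsilon2^{-K/4}$.

Shorten every term of $D'$ of size more than $4K$ to $4K$ of its literals. A deep subcube stays deep: either it meets a shortened term, or the function on it is unchanged. So the container can only grow, and it now belongs to $\cG$.\qed
\end{proof}

\begin{lemma}\label{Plug}
If a term $T$ has $|T|\ge w-\ell^5$ and $\mu(T\cap Z)\ge\epsilon/s$, then $\mu(T\sm Z^+)\le\epsilon/s$.
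\end{lemma}
\begin{proof}
Otherwise both $T\cap Z$ and $T\sm Z^+$ have density at least $2^{-2\ell^5}$ in $T$. Draw uniform $x\in T$, then $R$, and then uniform $y\in[x;R]\cap T$. Lemma~\ref{Known}(3), applied inside $T$, gives $\Pr[x\notin Z^+,\,y\in Z]\ge2^{-4\ell^7}$. By the definition of $Z^+$, this probability is less than $2^{-\ell^8}$, a contradiction.\qed
\end{proof}

\section{Learning the Background}
From here until the end of Section~\ref{SecTest}, $f$ has $N$ variables. Algorithm~\ref{AlgB} computes a set $B$, the {\it background}, which accounts for the large subcubes of $f$.

\begin{algorithm}[h]
\caption{Background$(f)$. It rejects if a required choice does not exist.}\label{AlgB}
\begin{algorithmic}[1]
\STATE Query $1/\epsilon$ uniform points and choose a consistent $s$-term DNF $h$.
\STATE Query $\lceil(\ln|\cG|+5)/\epsilon\rceil$ uniform points. Choose $\Gamma_0\in\cG$ such that $Y:=\Gamma_K(h)\cup\Gamma_0$ contains all of them that lie in $h\sm f$.
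\STATE Query $1/\epsilon$ uniform points of $Y$ (none if $Y=\emptyset$) and choose a consistent $s$-term DNF $h'$.
\STATE Output $B=(h\sm Y)\cup(h'\cap Y)$ and $\cH=\{\Gamma_{\ell^2}(h)\cup(Y\cup\Gamma)^+:\Gamma\in\cG\}$.
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{Thin}, every $H\in\cH$ has $\mu(H)\le2^{3-\ell^2}$.

\begin{lemma}\label{Back}
Let $f$ be an $s$-term DNF. With probability at least $0.98$, Algorithm~\ref{AlgB} does not reject and the following hold.
\begin{description}
\item[B1.] $\mu(B\sm f)\le2\epsilon$ and $\mu(f\sm B)\le2\epsilon N^3$.
\item[B2.] Every term $T$ of $f$ with $\mu(T\sm B)\ge\epsilon/s$ has $|T|\ge w-\ell^{12}$.
\item[B3.] There are $H\in\cH$ and a sub-DNF $f_0$ of $f$, including every term $T$ with $\mu(T\sm B)<\epsilon/s$, such that $\mu(B\sm f_0)\le4\epsilon$ and $\mu(f_0\sm(B\cup H))\le\epsilon$.
\end{description}
\end{lemma}
\begin{proof}
By Occam's razor and Lemma~\ref{Thin}, with probability $1-o(1)$,
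\begin{equation}\label{Errors}
\mu(f\triangle h)\le\epsilon N^3,\qquad\mu(Y\cap(f\triangle h'))\le\epsilon N^3\mu(Y)\le\epsilon2^{-K/2}.
\end{equation}
By Lemma~\ref{Family} with $D=f$, a choice exists in step~2 with probability $1-o(1)$. By a union bound over $\cG$, with probability at least $1-e^{-5}$ every available choice has $\mu(h\sm(f\cup Y))\le\epsilon$. This gives B1.

Let $T$ be a term of $f$. Apart from the second set in~(\ref{Errors}), $T\sm B$ lies in $T\sm(h\cup Y)$. Apply Lemma~\ref{Hole} with $P=T$, $D=h$, $\theta=1$ and $a=\epsilon N^3$. Taking $d=K$ and $j=4\ell^{11}$ shows that $|T|<w-\ell^{12}$ implies $\mu(T\sm B)<\epsilon/s$, which is B2. Taking $d=\ell^2$ and $j=4\ell^4$ shows that
\begin{equation}\label{Medium}
|T|<w-\ell^5\quad\Longrightarrow\quad\mu\big(T\sm(B\cup\Gamma_{\ell^2}(h))\big)\le\epsilon/s.
\end{equation}

For B3, let $D$ consist of the terms of $f$ of size less than $w-\ell^5$. Then $\mu(h\sm D)\le\epsilon N^3+s\epsilon2^{\ell^5}\le\epsilon2^{K/2}$. Take $\Gamma$ from Lemma~\ref{Family}, and put $Z=Y\cup\Gamma$ and $H=\Gamma_{\ell^2}(h)\cup Z^+$. Since $B\subseteq h\cup Y$, we have $\mu(B\sm(D\cup Z))\le\epsilon$.

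Let $f_0$ consist of the terms $T$ of $f$ that belong to $D$, or have $\mu(T\sm B)<\epsilon/s$, or have $\mu(T\cap Z)\ge\epsilon/s$. By~(\ref{Medium}) and Lemma~\ref{Plug}, each of them satisfies $\mu(T\sm(B\cup H))\le\epsilon/s$.

A point of $B\sm f_0$ lies outside $f$, or outside $D\cup Z$, or in $T\cap Z$ for a term $T$ not in $f_0$. These cases have measure at most $2\epsilon$, $\epsilon$ and $\epsilon$, respectively.\qed
\end{proof}

\section{Clusters}\label{SecCl}
In this section, $f$ is {\bf any} function, and $B$ is a known set such that $G:=f\sm B$ has $\mu(G)\le\epsilon N^4$.

For each term $P$, fix in advance $2^{\ell^{16}}$ independent uniform points of $P$. They are queried only when $P$ is examined. Call $P$ a {\it candidate} if $|P|\ge w-\ell^{12}$, $\mu(P\sm B)\ge\epsilon/s$, and $f$ is $1$ on all of these points. Candidates have size at most $w+\ell$. By a union bound over the $3^N$ terms, with probability $1-o(1)$ every candidate satisfies
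\begin{equation}\label{Impl}
\mu(P\sm f)\le\epsilon2^{-\ell^{15}}.
\end{equation}
We condition on this event.

The {\it distance} between two terms is the number of literals that occur in exactly one of them. Join two candidates if their distance is at most $\ell^{15}$, and call the connected components {\it clusters}. For a cluster $C$, put $U_C=\bigcup_{P\in C}P\sm B$. Let $X$ be the set of points that lie in a candidate but not in $f$, or in candidates of two different clusters.

\begin{lemma}\label{Count}
There are fewer than $N^6$ clusters and at most $2^{\ell^{14}}$ candidates, and $\mu(X)\le\epsilon2^{-\ell^{14}}$. Given a candidate, its cluster can be found with $2^{\ell^{17}}$ queries.
\end{lemma}
\begin{proof}
Candidates $P,P'$ at distance $r$ together have at least $w-\ell^{12}+r/2$ literals, so $\mu(P\cap P')\le\epsilon2^{\ell^{12}-r/2}$. Also, $\mu(P\cap G)\ge\epsilon/(2s)$ by~(\ref{Impl}). If $N^6$ candidates had pairwise distances greater than $4\ell^{12}$, then
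$$\mu(G)\ge N^6\epsilon/(2s)-N^{12}\epsilon2^{-\ell^{12}}>\epsilon N^4.$$
This bounds the number of clusters. Taking a maximal such family also bounds the number of candidates by $N^6(2N+1)^{4\ell^{12}}\le2^{\ell^{14}}$. Hence
$$\mu(X)\le\epsilon2^{\ell^{14}-\ell^{15}}+\epsilon2^{2\ell^{14}+\ell^{12}-\ell^{15}/2}\le\epsilon2^{-\ell^{14}}.$$
Breadth-first search examines at most $2^{\ell^{14}}(2N+1)^{\ell^{15}}$ terms, with $2^{\ell^{16}}$ queries for each.\qed
\end{proof}

It remains to get from a point to a candidate. Algorithm~\ref{AlgL} uses a weak correlation. It is strong enough to save queries, yet it produces few points of $G$.

\begin{algorithm}[h]
\caption{Locate$(x)$.}\label{AlgL}
\begin{algorithmic}[1]
\STATE Query $\lceil\epsilon^{p-1}\rceil$ independent points, each $p$-correlated with $x$.
\STATE Let $W$ be the list of those that lie in $G$. {\bf If} $|W|>\epsilon^{-2p}$ {\bf then} fail.
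\STATE For every $4\ell$-tuple from $W$, form the term of all literals satisfied by the whole tuple, and examine every term within distance $\ell^{17}$ of it.
\STATE {\bf If} a candidate containing $x$ was found {\bf then} return its cluster, {\bf else} fail.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{Loc}
Locate makes at most $2^{-\ell^2}/\epsilon$ queries. For uniform $x$, the probability that $x\in G$, $x$ lies in a candidate, and Locate$(x)$ fails is at most $\epsilon2^{-\ell^{13}}$.
\end{lemma}
\begin{proof}
The number of queries is at most $2\epsilon^{p-1}+\epsilon^{-8/\ell}2^{\ell^{19}}+2^{\ell^{17}}$. Since $\epsilon^p\le2^{-\ell^{28}}$, the first claim holds.

By Lemma~\ref{Known}(2), $\E[1_G(x)|W|]\le2\epsilon^{p-1}(\epsilon N^4)^{2-2p}\le2N^8\epsilon^{1-p}$. So the probability that $x\in G$ and step~2 fails is at most $2N^8\epsilon^{1+p}$.

Let $\eta=2^{-\ell^{15}}$, and let $y$ be $p$-correlated with $x$. For a candidate $P$, call $x\in P\cap G$ {\it poor} if $\Pr[y\in G\mid y\in P]<\eta$. If the poor points have density $\alpha$ in $P$, then the lower bound in Lemma~\ref{Known}(2), applied inside $P$, gives $\alpha^2\le\alpha\eta$. So the points that are poor for some candidate have measure at most $\epsilon\eta2^{\ell^{14}+\ell^{12}}$.

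Now fix $x\in P\cap G$ that is not poor. Then
$$\Pr[y\in P\cap G]\ge\eta\left(\frac{1+p}2\right)^{w+\ell}\ge\eta2^{-\ell}\epsilon^{1-1.4p}.$$
The expected number of samples in $P\cap G$ is at least $2^{\ell^{20}}$, so there are at least $4\ell$ of them except with probability $2^{-\ell^{16}}$. Consider the first $4\ell$.

If these points were conditioned only on lying in $P$, they would all agree on a given free coordinate of $P$ with probability at most $2(0.6)^{4\ell}\le N^{-2}$, independently over the coordinates. They would then agree on $\ell^{17}$ free coordinates with probability at most $2^{-\ell^{17}}$. Conditioning them to lie in $G$ multiplies this by at most $\eta^{-4\ell}$, which leaves at most $2^{-\ell^{16}}$. When they agree on fewer free coordinates, step~3 examines $P$.

The total failure probability is thus at most $2N^8\epsilon^{1+p}+\epsilon\eta2^{\ell^{14}+\ell^{12}}+2^{1-\ell^{16}}\mu(G)\le\epsilon2^{-\ell^{13}}$.\qed
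\end{proof}

\section{Testing Algorithm via Clusters}\label{SecTest}
The tester maintains a known set $B'\supseteq B$. To {\it absorb} a point $x$, it queries $f(x)$. If $x\in f\sm B'$ and Locate$(x)$ returns a cluster, it adds every candidate of that cluster to $B'$. Clusters that have not been added are {\it remaining}. Candidates and Locate always refer to the original set $B$.

For a cluster $C$ and a price $\lambda\ge0$ per term, define
$$\phi_C(\lambda)=\min_{\cS\subseteq C}\Big(\lambda|\cS|+\mu\big(U_C\sm{\textstyle\bigcup\cS}\big)\Big)\le\mu(U_C).$$
Once $C$ is known, computing $\phi_C$ requires no queries.

\begin{algorithm}[h]
\caption{Testing algorithm for $s$-\textsc{Term DNF}. All draws are fresh and uniform, and $c_1$ is a large constant.}\label{AlgT}
\begin{algorithmic}[1]
\STATE\label{s1} Run Background$(f)$, Check$(B\sm f,2\epsilon,3\epsilon)$ and Check$(f\sm B,2\epsilon N^3,\epsilon N^4)$. Set $B'\gets B$.
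\FOR{$10\ell$ rounds}
\STATE\label{s3} Set $B_0\gets B'$. Draw $\lceil c_1(\log|\cG|+\ell)/\epsilon\rceil$ points and query those in $\bigcup\cH$. For $H\in\cH$, let $\hat\mu_H$ be the fraction of the draws that lie in $H\cap f\sm B_0$.
\WHILE{some $H\in\cH$ has $\hat\mu_H>2\mu(H\cap B'\sm B_0)+4\epsilon$}
\STATE\label{s5} Draw $N/\epsilon$ points and absorb those in $H$. {\bf If} $B'$ did not grow {\bf then} Reject.
\ENDWHILE
\ENDFOR
\STATE\label{s8} Draw and absorb $\lceil\sqrt s/\epsilon\rceil$ points. Run Check$(f\sm B',101\epsilon\sqrt s,200\epsilon\sqrt s)$.
\STATE\label{s9} Draw and absorb $\lceil30\sqrt s/\epsilon\rceil$ points.
\STATE Let $D_0$ be a DNF with the fewest terms, say $s_0$, such that $\mu(D_0\triangle B')\le14\epsilon$. {\bf If} $s_0>s$ {\bf then} Reject.
\STATE\label{s11} Draw and query $\lceil c_1\sqrt s/\epsilon\rceil$ points. Give $x$ the score $0$ if $x\notin f\sm B'$. Otherwise give it $\phi_C(\lambda)/\mu(U_C)$ if Locate$(x)$ returns $C$, and $1$ if it fails. Let $\hat\Phi(\lambda)$ be the average score.
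\STATE Accept if $\hat\Phi(\lambda)\le\lambda(s-s_0)+12\epsilon$ for all $\lambda\ge0$. Otherwise Reject.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{Tester}
On $N$ variables, $s$-term DNFs can be distinguished from functions that are $35\epsilon$-far from $s$-\textsc{Term DNF} with $O((\sqrt s+s\ell^{22}/w)/\epsilon)$ queries.
\end{lemma}
\begin{proof}
Consider Algorithm~\ref{AlgT}. We first collect facts that hold for every $f$. The failure probabilities in the whole proof add up to less than $1/5$.

Assume that the three checks are correct. If they pass, then $\mu(B\sm f)\le3\epsilon$, Section~\ref{SecCl} applies, and $\mu(f\sm B')\le200\epsilon\sqrt s$ after step~\ref{s8}. Step~\ref{s5} runs at most $N^6$ times, so at most $N^8/\epsilon$ points are drawn after step~\ref{s1}. By Lemmas~\ref{Count} and~\ref{Loc}, with probability $1-o(1)$ none of them lies in $X$, and Locate succeeds whenever its input lies in a candidate. In particular, absorbing a drawn point of $U_C$ ensures that $C$ has been added.

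The sets $U_C\sm X$ of the remaining clusters are disjoint subsets of $f\sm B'$. So after step~\ref{s8}, at most $400\sqrt s$ remaining clusters have $\mu(U_C)>\epsilon$. Step~\ref{s9} misses each with probability at most $e^{-15\sqrt s}$. With probability $0.99$, therefore,
\begin{equation}\label{Light}
\mu(U_C)\le\epsilon\quad\mbox{for every remaining cluster }C.
\end{equation}

Fix $B'$ as it is after step~\ref{s9}. Let $V$ be the set of points of $f\sm B'$ in no candidate. For a set $\cS$ of candidates from remaining clusters, put
$$e(\cS)=\mu(V)+\sum_{C\ \rm remaining}\mu\big(U_C\sm{\textstyle\bigcup(\cS\cap C)}\big),$$
and let
$$\Phi(\lambda)=\min_\cS\big(\lambda|\cS|+e(\cS)\big)=\mu(V)+\sum_{C\ \rm remaining}\phi_C(\lambda).$$
Since $N^6\mu(X)\le\epsilon$, we have
\begin{equation}\label{Sep}
\big|e(\cS)-\mu\big(f\sm(B'\cup{\textstyle\bigcup\cS})\big)\big|\le\epsilon.
\end{equation}
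Let $\psi_\lambda$ equal $1$ on $V$, $\phi_C(\lambda)/\mu(U_C)$ on $U_C\sm X$ for remaining $C$, and $0$ elsewhere. These are the scores given in step~\ref{s11}, and $|\E\psi_\lambda-\Phi(\lambda)|\le N^6\mu(X)\le\epsilon$. Lemma~\ref{Unif} with $A=f\sm B'$ bounds the expected sampling error by $O(\epsilon/\sqrt{c_1})$. So with probability $0.99$,
\begin{equation}\label{Est}
|\hat\Phi(\lambda)-\Phi(\lambda)|\le2\epsilon\quad\mbox{for all }\lambda\ge0.
\end{equation}

\noindent{\bf Completeness}: Let $f$ be an $s$-term DNF, and assume B1--B3. The checks in step~\ref{s1} pass. By B2, every term $T$ of $f$ with $\mu(T\sm B)\ge\epsilon/s$ is a candidate. These terms cover all of $f\sm B$ except a set of measure at most $\epsilon$.

Consider one round, and write $\mu_H=\mu(H\cap f\sm B_0)$ and $a_H=\mu(H\cap B'\sm B_0)$. By Chernoff's bound, with probability at least $1-2^{-\ell}$ every $H\in\cH$ has $|\hat\mu_H-\mu_H|\le(\mu_H+\epsilon)/10$. Whenever step~\ref{s5} is reached, it follows that
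$$\mu(H\cap f\sm B')\ge\mu_H-a_H\ge3\epsilon.$$
At least $2\epsilon$ of this measure lies in candidates, so $B'$ grows except with probability $e^{-2N}$.

When the round ends, every $H$ has $a_H\ge0.45\mu_H-2.05\epsilon$. Hence
$$\mu(H\cap f\sm B')\le\mu_H-a_H+\mu(X)\le0.55\mu_H+3\epsilon.$$
After $10\ell$ rounds, $\mu(H\cap f\sm B')\le8\epsilon$ for every $H\in\cH$. With B3, this gives $\mu(f_0\sm B')\le9\epsilon$.

Step~\ref{s8} draws $L\ge\sqrt s/\epsilon$ points. It misses a set $T\sm B$ of measure $u$ with probability $(1-u)^L$, and $u(1-u)^L\le1/L$. So the missed sets, over the terms $T$ of $f$, have expected total measure at most $\epsilon\sqrt s$. With probability $0.99$ we get $\mu(f\sm B')\le100\epsilon\sqrt s+\epsilon$, and the third check passes.

Let $\cS$ be the set of terms of $f$ that are not in $f_0$ and belong to remaining clusters. Let $D$ consist of all other terms of $f$. Every term not in $f_0$ is a candidate, so $\mu(D\sm B')\le\mu(f_0\sm B')\le9\epsilon$. A point of $B'\sm(B\cup X)$ satisfies a term of $f$, and this term cannot be in $\cS$. Hence $\mu(B'\sm D)\le4\epsilon+\mu(X)\le5\epsilon$.

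It follows that $s_0\le s-|\cS|$. By~(\ref{Sep}), $e(\cS)\le10\epsilon$, and so $\Phi(\lambda)\le\lambda(s-s_0)+10\epsilon$ for all $\lambda$. By~(\ref{Est}), the tester accepts.

\noindent{\bf Soundness}: Suppose the tester accepts, and put $s'=s-s_0$. By~(\ref{Est}), $\Phi(\lambda)\le\lambda s'+14\epsilon$ for all $\lambda\ge0$. We claim that some $\cS$ has $|\cS|\le s'$ and $e(\cS)\le15\epsilon$.

Take the least $\lambda\ge0$ at which some minimizer in the definition of $\Phi(\lambda)$ has at most $s'$ elements. It exists because there are finitely many sets, and the empty set is a minimizer for large $\lambda$. If $\lambda=0$, this minimizer proves the claim.

Otherwise, by continuity, another minimizer at $\lambda$ has more than $s'$ elements. Change the first into the second one cluster at a time. The objective is a sum over clusters, so every intermediate set is a minimizer. We obtain minimizers $\cS,\cS'$ that differ in one cluster and satisfy $|\cS|\le s'<|\cS'|$. Then $e(\cS')=\Phi(\lambda)-\lambda|\cS'|\le14\epsilon$, and~(\ref{Light}) gives $e(\cS)\le15\epsilon$, as claimed.

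The set $B'\cup\bigcup\cS$ has measure at most $3\epsilon+\mu(X)\le4\epsilon$ outside $f$. By~(\ref{Sep}), it misses a measure of at most $16\epsilon$ of $f$. So the $s$-term DNF $D_0\cup\bigcup\cS$ is within distance $34\epsilon$ of $f$.

\noindent{\bf Query Complexity}: By~(\ref{SizeG}), step~\ref{s1} costs $O((1+m\ell^{10})/\epsilon)$. If $m\ge1$, all runs of step~\ref{s3} cost $O(m\ell^{11}/\epsilon)$. If $m=0$, then $\cH$ is a single set of measure at most $2^{3-\ell^2}$, and their expected cost is $o(1/\epsilon)$.

Step~\ref{s5} queries an expected total of at most $N^72^{3-\ell^2}/\epsilon$ of its draws. Steps~\ref{s8}--\ref{s11} query $O(\sqrt s/\epsilon)$ draws. The expected number of calls to Locate is at most $(N^8/\epsilon)\mu(G)\le N^{12}$, so these calls cost $o(1/\epsilon)$.

Thus, when Section~\ref{SecCl} applies, the expected cost is $O((\sqrt s+s\ell^{22}/w)/\epsilon)$. We stop and reject if $100$ times this bound is exceeded.\qed
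\end{proof}

\section{Lower Bounds}
\subsection{Hidden Ones}
\begin{lemma}\label{LB1}
$Q(s,\epsilon)=\Omega(\sqrt s/\epsilon)$.
\end{lemma}
\begin{proof}
Let $n=\lfloor\log(\sqrt s/\epsilon)\rfloor$, $\lambda_0=\max(0,s-10\sqrt s)$ and $\lambda_1=s+200\sqrt s$. Let $f_b$ contain each point of $\{0,1\}^n$ independently with probability $p_b=\lambda_b2^{-n}$.

By Chebyshev's inequality, with probability $0.99$ the set $f_0$ has at most $s$ points, and is therefore an $s$-term DNF. With probability $0.99$, $f_1$ has at least $s+\sqrt s$ points. Except with probability $n^2\lambda_1^22^{-n}=o(1)$, these are at pairwise Hamming distance at least $3$.

Fix such an $f_1$ and any $s$-term DNF $D$. At least $\sqrt s$ points of $f_1$ are not single-point terms of $D$. For each of them, $D$ either omits the point or contains one of its neighbors. These errors are distinct, so $f_1$ is $\epsilon$-far.

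Each new query contributes at most $(p_1-p_0)^2/(p_1(1-p_1))=O(2^{-n})$ to the Kullback--Leibler divergence between the two transcripts. By Pinsker's inequality, $\Omega(2^n)$ queries are needed.\qed
\end{proof}

\subsection{Hidden Zeros}
Assume now that $w\le\sqrt s$. Put
$$r=\lceil\sqrt w\rceil,\quad\rho=w^{-1/8},\quad j=\left\lfloor\frac{\log w}8\right\rfloor,\quad\kappa=\left\lceil\frac{24\log s}{\log w}\right\rceil,\quad k=\left\lfloor\log\frac s{2w}\right\rfloor-\kappa,$$
and $q=\lfloor2^{k(1-5/j)}\rfloor$. Then $\rho\le2^{-j}$, $\rho^\kappa\le s^{-3}$ and $q=s^{1-O(1/\log w)}/w\ge s^{1/3}$.

Let $t$ be the largest power of two not exceeding $s/(2r)$. For each address $a\in\{0,1\}^{\log t}$, choose $z_a\in\{0,1\}^{w-2}$, and define $f(a,y)=0$ if and only if $y=z_a$. The $t$ zeros have total measure $4\epsilon$. Let $u_a$ denote the first $r$ bits of $z_a$.

In the distribution {\sc No}, the $z_a$ are independent and uniform. In the distribution {\sc Yes}, the $u_a$ are independent and uniform, and bit $i>r$ of $z_a$ is $g_i(u_a)$. Here the $g_i$ are independent copies of the following random function $g$. Draw a sequence $A$ of $k$ independent uniform coordinates in $[r]$, and for each $v\in\{0,1\}^k$ a sequence $A_v$ of $\kappa$ such coordinates. On input $u$, read $v=u_A$ and output the parity of $u$ along $A_v$.

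Every {\sc Yes} function is an $s$-term DNF with terms of size $O(\log s)$. Indeed, $tr\le s/2$ terms express that the first $r$ bits of $y$ differ from $u_a$. Each $g_i$ is a decision tree of depth $k+\kappa$, so another $w2^{k+\kappa}\le s/2$ terms express that $y_i\ne g_i(y_1,\ldots,y_r)$ for some $i>r$.

\begin{lemma}\label{Far}
With probability $1-o(1)$, a {\sc No} function is $\epsilon$-far from $s$-\textsc{Term DNF}.
\end{lemma}
\begin{proof}
Suppose an $s$-term DNF $D$ is within distance $\epsilon$ of $f$. Its zeros have measure at most $5\epsilon$. Apply Lemma~\ref{Family} with $h\equiv1$, whose container is empty. Some $\Gamma\in\cG$ then contains at least $t/2$ zeros of $f$.

For a fixed $\Gamma$, this has probability at most $(2e\mu(\Gamma))^{t/2}\le2^{-Kt/4}$, by Chernoff's bound and Lemma~\ref{Thin}. We have $Kt=\Omega(s\ell^9/\sqrt w)$, whereas $\log|\cG|=O(s\ell^{21}/w)=o(Kt)$. A union bound completes the proof.\qed
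\end{proof}

Call $(u_a)$ {\it good} if $|\E_{i\in[r]}(-1)^{\sum_{a\in J}u_{a,i}}|\le\rho$ for every nonempty set $J$ of at most $j$ addresses. By Hoeffding's inequality, this fails with probability at most $2t^je^{-w^{1/4}/2}=o(1)$.

\begin{lemma}\label{PRF}
Fix good $(u_a)$, a set $J$ of at most $q$ addresses, and $\beta\in\{0,1\}^J$. Then $\Pr_g[g(u_a)=\beta_a\mbox{ for all }a\in J]\ge(1-2/s)2^{-|J|}$.
\end{lemma}
\begin{proof}
By Fourier expansion, any $j$ of the $u_a$ all agree on a random coordinate with probability at most $2^{1-j}+\rho\le2^{2-j}$. Partition $J$ by the value of $(u_a)_A$. Some part has $j$ or more elements with probability at most $q^j2^{(2-j)k}\le2^{-3k}\le1/s$.

Fix an $A$ for which this does not happen. The values of $g$ on different parts are independent. Within a part of size $i$, every nonempty parity of these values has bias at most $\rho^\kappa\le s^{-3}$. Hence every pattern on that part has probability at least $2^{-i}(1-2^js^{-3})$. There are at most $s$ parts and $2^j\le s$, so the required probability is at least $(1-1/s)^22^{-|J|}$.\qed
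\end{proof}

\begin{lemma}\label{LB2}
An algorithm with $L\le q/(6400\epsilon)$ queries that rejects {\sc No} with probability $\gamma$ rejects {\sc Yes} with probability at least $\gamma-0.01-o(1)$.
\end{lemma}
\begin{proof}
Under {\sc No}, a new query finds a zero with probability at most $8\epsilon$, as long as at most half the points at its address have been queried. At most $8\epsilon L$ addresses are queried more than that. So the expected number of zeros found is at most $16\epsilon L$. Modify the algorithm to stop and accept once it has found $\lceil q/4\rceil$ zeros. This lowers the rejection probability on {\sc No} by at most $0.01$, and does not raise it on {\sc Yes}.

Fix the coins and good $(u_a)$. Pass from {\sc No} to {\sc Yes} by replacing, for one $i>r$ at a time, the uniform bits $z_{a,i}$ by $g_i(u_a)$. For the $i$th replacement, fix all other coordinates of every $z_a$. To answer a query $(a,y)$, we need to read $z_{a,i}$ only if $y$ agrees with $z_a$ on all other coordinates. The algorithm is thus a decision tree over the bits $z_{a,i}$.

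When these bits are uniform, each newly read bit yields a new zero with probability $1/2$. So more than $q$ bits are read with probability at most $e^{-\Omega(q)}\le1/s$. By Lemma~\ref{PRF}, every path of length at most $q$ keeps a $1-2/s$ fraction of its probability after the replacement. The rejection probability therefore falls by at most $3/s$. Over all $i$, it falls by at most $3w/s=o(1)$.\qed
\end{proof}

\section{Results}
\noindent{\it Proof of Theorem~\ref{Main}.} The function $Q$ is monotone in $\epsilon$, so rounding $\epsilon$ to a power of two and rescaling it by a constant only changes $c$.

For the upper bound, amplify the tester of Lemma~\ref{Tester} to error $1/100$ and run it on the function $F$ of Lemma~\ref{VR}. This is a tester for distance $10^4\epsilon$. If $w\le s^2$, then $\ell=O(\log s)$. If $w>s^2$, then $s\ell^{22}/w=O(1)$. In both cases the number of queries is as stated.

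For the lower bound, Lemma~\ref{LB1} gives the first summand, which dominates when $w>\sqrt s$. When $w\le\sqrt s$, Lemmas~\ref{Far} and~\ref{LB2} give $Q(s,\epsilon)>q/(6400\epsilon)$, which is the second summand.\qed

\medskip
\noindent{\it Proof of Theorem~\ref{Other}.} Choose $s=\Theta(S/\log S)$ so that every {\sc Yes} function has size at most $S$ in each of the three models. Then $w\le\sqrt s$. On $\log t+w-2$ variables, each of the three classes has $2^{O(S\log S)}=2^{o(wt)}$ members.

A fixed function within distance $\epsilon$ of a {\sc No} function $f$ has at most $2t$ zeros, and at least $t/2$ of them are zeros of $f$. This has probability at most $2^{2t-(w-2)t/2}$. So a {\sc No} function is $\epsilon$-far from the class with probability $1-o(1)$, and Lemma~\ref{LB2} applies.\qed

\appendix
\section{Variable Reducibility}\label{AppVR}
We prove Lemma~\ref{VR}. Let $\Inf_f(S)$ be the probability that $f$ changes when the coordinates in $S$ of a uniform point are redrawn. Then $\Inf_f(S)=2\sum_{A\cap S\ne\emptyset}\hat f(A)^2$, so influence is monotone and subadditive. We use a lemma of Blais, Weinstein and Yoshida.

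\begin{lemma}[\cite{BWY}]\label{Part}
Let $f$ be $4\delta$-far from every $k'$-junta. Partition $[n]$ at random into $b=c_2k'^2$ parts, where $c_2$ is a large absolute constant. With probability at least $5/6$, the complement of every union of $k'$ parts has influence at least $\delta$.
\end{lemma}

Set
$$\delta=200\epsilon,\quad k=s\lceil\log(s/\epsilon)\rceil,\quad k'=31k^3,\quad b=c_2k'^2,\quad\nu=(bw)^{100},\quad N=b\nu.$$
Divide $[N]$ into $b$ {\it groups} of $\nu$ variables each.

\medskip\noindent{\bf Case I.} $f$ is within distance $4\delta$ of a $k'$-junta $f'$. Let $F'$ be obtained from $f'$ using the same $\pi$ and $z$. With probability $0.99$, $\pi$ is injective on the relevant variables of $f'$. Then $F'$ is $f'$ with its variables renamed and possibly negated, so it is $(10^4\epsilon-4\delta)$-far from the class. By Markov's inequality, $\mu(F\triangle F')\le40\delta$ with probability at least $0.9$. When both events occur, $F$ is $1200\epsilon$-far.

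\medskip\noindent{\bf Case II.} $f$ is $4\delta$-far from every $k'$-junta. Deleting long terms shows that every $s$-term DNF is within distance $\epsilon$ of a $k$-junta. So if $F$ is not $35\epsilon$-far from the class, the complement of some $k$ groups has influence at most $72\epsilon<\delta/2$ on $F$. We show that this is unlikely.

First reveal only the group of each $\pi(i)$. Fix an outcome for which the conclusion of Lemma~\ref{Part} holds. For $S\subseteq[b]$, let $I(S)$ be the influence on $f$ of the coordinates sent to the groups in $S$, and let $\tilde I(S)$ be the influence of these groups on $F$.

\begin{claim}
For every $S$, $\E|\tilde I(S)-I(S)|\le\gamma(I(S)+\delta)$, where $\gamma=O(\nu^{-1/10})$.
\end{claim}
\begin{proof}
Write $I=I(S)$, $\tilde I=\tilde I(S)$ and $\xi=\nu^{-1/4}$. Let $(y,y')$ be a uniform pair in $\{0,1\}^N$ that agrees outside the groups in $S$, and let $(v,v')$ be an independent copy. Let $(x,x')$ and $(u,u')$ be the corresponding inputs to $f$. If $\phi$ indicates that $f$ differs on a pair, then $\E\tilde I=\E\phi(x,x')$ and $\E\tilde I^2=\E[\phi(x,x')\phi(u,u')]$.

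Except with probability $32be^{-\sqrt\nu/48}\le\xi\delta^2$, every possible four-bit pattern of $(y,y',v,v')$ occurs in every group within a factor $1\pm\xi$ of its expected frequency. Fix such a quadruple. Over the remaining randomness of $\pi$ and $z$, the $n$ coordinates of $(x,x',u,u')$ are independent. The point $x$ is uniform, and $x'$ flips each coordinate sent to $S$ with probability $(1\pm\xi)/2$. By Fourier expansion, $\E\phi(x,x')=(1\pm\xi)I$. The same holds for $(u,u')$.

In each coordinate, the joint law of $(x_i,x_i')$ and $(u_i,u_i')$ is at least $1-3\xi$ times the product of its marginals. It is therefore a mixture of that product and, with weight $3\xi$, another coupling of the same marginals. Equivalently, it arises from that coupling by applying noise with parameter $\rho=\sqrt{3\xi}$ independently to the two sides. By Cauchy--Schwarz and Lemma~\ref{Known}(4), applied in the two marginal product spaces,
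$$\E[\phi(x,x')\phi(u,u')]\le((1+\xi)I)^{2/(1+15\xi)}\le(1+\xi)^2I^{2-30\xi}.$$
If $I\ge\xi\delta$, then $I^{-30\xi}=1+O(\nu^{-1/5})$. Otherwise the right side is $O(\xi^2\delta^2)$. Combining the two moments gives $\E(\tilde I-I)^2=O(\nu^{-1/5})(I+\delta)^2$.\qed
\end{proof}

Suppose first that there are $k+1$ disjoint sets $S$ with $I(S)\ge\delta$. By the claim, all of them have $\tilde I(S)>\delta/2$ with probability $1-o(1)$. Any $k$ groups miss one of these sets, and we are done.

Otherwise, at most $k$ groups $i$ have $I(\{i\})\ge\delta$. Let $V$ be the set of the other groups. Split $V$ greedily into sets with $\delta\le I<2\delta$ and a remainder with $I<\delta$. There are at most $k$ such sets, so $I(V)\le3k\delta$.

For nonempty $A\subseteq V$, let $W(A)$ be twice the Fourier weight of $f$ on the sets whose groups in $V$ are exactly $A$. Thus $I(S)=\sum_{A\cap S\ne\emptyset}W(A)$ for $S\subseteq V$. For $i\in V$, define
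$$\sigma_i=\sum_{A\ni i}\frac{W(A)}{|A|}=\E_S[I(S\cup\{i\})-I(S)],$$
where $S$ is the set of predecessors of $i$ in a random ordering of $V$. Define $\tilde W$ and $\tilde\sigma_i$ for $F$ in the same way.

Let $U=\{i\in V:\sigma_i\le\delta/(10k^2)\}$. Since $\sum_i\sigma_i=I(V)\le3k\delta$, at most $k+30k^3\le k'$ groups lie outside $U$. Hence $I(U)\ge\delta$. The claim gives $\E|\tilde\sigma_i-\sigma_i|\le8k\gamma\delta$. So with probability $1-O(bk^3\gamma)=1-o(1)$, we have $\tilde I(U)\ge0.9\delta$ and $\tilde\sigma_i\le\delta/(5k^2)$ for all $i\in U$. Then every set $T$ of at most $k$ groups satisfies
$$\tilde I(V\sm T)\ge\tilde I(U)-\sum_{i\in T\cap U}\ \sum_{A:\,i\in A\subseteq T\cap V}\tilde W(A)\ge0.9\delta-\sum_{i\in T\cap U}k\tilde\sigma_i\ge0.7\delta.$$
In Case II, therefore, $F$ is $35\epsilon$-far with probability at least $5/6-o(1)\ge3/4$. This proves Lemma~\ref{VR}.\qed
\end{document}
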